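# A Short Proof of the Instance-dependent Guarantee for Bilinear Saddle Point Problems with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Zhang (2026) state that a Nash equilibrium (NE) of an $m_1\times m_2$ zero-sum game can be estimated with bias $\varepsilon$ from an instance-dependent $\widetilde O(1/\varepsilon)$ number of noisy samples, even if the NE is not unique. This paper gives a short, self-contained proof of that guarantee, using a different algorithm. The proof also removes the $1/\varepsilon$ term: with their constants $\delta$ and $\sigma_0$, it suffices to take $O\big(m_1m_2(\delta^{-2}+\sigma_0^{-2})\log\frac{2m_1m_2}{\varepsilon}\big)$ samples. The algorithm first identifies the payoffs that have to be equal. It then runs a Markov chain whose expected increment measures the remaining bias. Random resets make the chain converge geometrically, so the bias decays geometrically as well.

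## 1. Introduction

A two-player zero-sum game is the bilinear saddle point problem $\min_x\max_y x^\top Ay$ over two simplices. When $A$ is known, one linear program (LP) gives an NE. In applications such as preference learning and price competition, however, $A$ is seen only through noisy observations of single entries.

Finding an $\varepsilon$-approximate NE with high probability can then require order $1/\varepsilon^2$ samples, already in a $2\times2$ game (Maiti et al. 2023a). Jiang and Zhang (2026) ask instead that the *expectation* of the output be close to an equilibrium strategy.

Write $m=m_1m_2$. Their main result, Theorem 4, takes an initial budget $N_1\ge 2m\delta^{-2}\log(16m/\varepsilon)$ as input. It asserts Euclidean bias at most $\varepsilon$ and, for $N_1$ of that order, a sample count of

$$
O\left(\Big(\frac m{\delta^2}+\frac m{\sigma_0^2}\Big)\log\frac m\varepsilon+\frac{(d^*)^{15/2}}{\sigma^3}\cdot\frac{\log(m/\varepsilon)}{\varepsilon}\right)\tag{1}
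$$

with probability $1-O(\varepsilon)$. Here $d^*$ and $\sigma$ are the size and least singular value of an LP basis, and $\delta,\sigma_0$ are recalled in Section 2. Their argument identifies the basis, estimates $\sigma$, and follows a sequence of perturbed linear systems up to a stopping time. This suggests the following question:

> *Can the bias be controlled directly, without tracking the solutions of perturbed linear systems?*

### 1.1. Main Results and Contributions

Theorem 1 proves (1) without its last term, for every game. The bias is bounded in the stronger $\ell_1$ norm, and the output is always a mixed strategy.

Section 3 reduces optimality to inequalities that can be enforced in every run, together with one linear equation $Fx=0$, understood up to constant vectors. The map $F$ is unknown but can be sampled. Section 4 constructs a Markov chain $q_t$ and strategies $x_t$ such that

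$$
F\,\mathbb E x_t=\mathbb E q_t-\mathbb E q_{t+1}.
$$

A coupling shows that the right side is exponentially small, and this is the whole analysis of the bias. No linear system is inverted, no stopping time of the chain is studied, and $\sigma$ does not appear. Section 5 also recovers the $\delta$-independent and combined bounds of Jiang and Zhang.

A change of algorithm is needed to cover degenerate games. Consider

$$
A=\begin{pmatrix}1/2&-1&0&1/3\\-1&1/2&0&-1\end{pmatrix}.
$$

The optimal row strategies are $(t,1-t)$ with $1/3\le t\le2/3$. With exact observations and a large budget, Algorithm 1 of Jiang and Zhang keeps both rows, deletes columns 1 and 2, and stops. Their second stage then targets the basic solution $(3/4,1/4)$, which is not optimal. What is proved here is therefore their guarantee, for another algorithm with the same input and feedback.

That guarantee concerns samples only. The identification step below enumerates subsets and can take exponential time, whereas theirs solves polynomially many LPs. Section 3.2 describes a case in which no enumeration is needed.

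### 1.2. Other Related Works

Row elimination, sample doubling and feedback from the accumulated residual are taken from Jiang and Zhang (2026). Jiang and Ye (2024) use a similar two-stage design for constrained Markov decision processes. No result of either paper is used in the proofs.

A nearby line of work obtains polylogarithmic Nash regret (Maiti et al. 2023b, Y. Zhang 2026). Y. Zhang handles non-unique equilibria by keeping slack on nonbinding columns and certifying the independence of payoff differences. Section 3 has the same two aims, with constants explicit in $\delta$ and $\sigma_0$. Lemma 2 is in the spirit of the description of Hoffman constants by strictly feasible subsystems (Peña et al. 2019). The maximum-volume argument in Lemma 3 is the usual one for barycentric spanners (Awerbuch and Kleinberg 2008).

The mean-preserving reset is the "Russian roulette" of Monte Carlo simulation, a relative of the von Neumann–Ulam method (Forsythe and Leibler 1950). The coupling is the standard drift-and-reset argument behind Harris' theorem (see Hairer and Mattingly 2008). Multilevel methods also remove bias from optimizers (Blanchet et al. 2019, Asi et al. 2021), but their outputs can leave the feasible set. Dughmi et al. (2017) sample exactly from exponential weights given noisy values.

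## 2. Preliminary

Let $A\in[-1,1]^{m_1\times m_2}$. A query to $(i,j)$ returns an independent draw from a fixed distribution on $[-1,1]$ with mean $A_{ij}$. If only the conditional mean is prescribed, randomly rounding each observation to $\pm1$ reduces to this model.

Let $\Delta_I$ be the set of probability vectors on $I$, extended by zeros where necessary. For nonempty $I\subseteq[m_1]$ and $J\subseteq[m_2]$, put

$$
v(I,J)=\min_{x\in\Delta_I}\max_{y\in\Delta_J}x^\top Ay,\qquad V=v([m_1],[m_2]).
$$

The sub-optimality gap of $x$ is $\max_j(A^\top x)_j-V$, and $\mathcal X^*$ is the set of strategies with gap zero. The gap is at most

$$
\operatorname{dist}(x,\mathcal X^*)=\min_{x^*\in\mathcal X^*}\|x-x^*\|_1 .
$$

The following two constants are those of Jiang and Zhang (2026, Definitions 3 and 4). Below, $\mathbf e$ is an all-one vector.

**Definition 1.** Consider the numbers $v(I,[m_2])-V$ for all $I$, and the numbers $V-v(I,J)$ for all $J$ and all $I$ with $v(I,[m_2])=V$. The smallest nonzero one is $\delta$. If all vanish, $\delta=\infty$.

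**Definition 2.** Let $\sigma_{I,J}$ be the least singular value of

$$
M(I,J)=\begin{pmatrix}A_{I,J}^\top&-\mathbf e\\ \mathbf e^\top&0\end{pmatrix}.
$$

Then $\sigma_0$ is the minimum of $\sigma_{I,J}/(2|I||J|)$ over all $M(I,J)$ of full rank, square or not.

Besides the minimax theorem and elementary facts about polytopes, the proofs use only the bounded differences inequality (McDiarmid 1989). If $f$ is a function of independent variables, and changing the $i$-th variable changes $f$ by at most $c_i$, then

$$
\mathbb E e^{\lambda(f-\mathbb Ef)}\le \exp\Big(\frac{\lambda^2}8\sum_i c_i^2\Big)\qquad(\lambda\in\mathbb R).\tag{2}
$$

In particular, the average of $n$ observations of an entry has error above $s$ with probability at most $2e^{-ns^2/2}$.

**Other notations.** The seminorm $\operatorname{osc}(p)=\max_jp_j-\min_jp_j$ vanishes exactly on $\mathbb R\mathbf e$. It satisfies $\operatorname{osc}(p)\le2\|p\|_\infty\le2\|p\|_2$. Throughout,

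$$
0<\varepsilon\le1,\qquad 0<\gamma\le\min\{\delta,1\},\qquad r=\gamma/256 .
$$

The input $\gamma$ plays the role of the budget $N_1$. All constants hidden in $O(\cdot)$ are absolute.

## 3. Identification of the Binding Constraints

This section describes the equations that the output has to satisfy in expectation, and then shows how to learn them.

### 3.1. Structure of the Reduced Game

Start from $I=[m_1]$ and scan the rows once. Delete $i$ whenever $I\setminus\{i\}$ is nonempty and $v(I\setminus\{i\},[m_2])=V$. From now on, $I$ denotes the resulting set.

Let $B$ be the matrix $A_{I,:}$ with $V$ subtracted from every entry, and define

$$
Y=\{y\in\Delta_{[m_2]}:By=0\},\qquad S=\bigcup_{y\in Y}\operatorname{supp}y,
$$

$$
G=A_{I,S}^\top,\qquad W=\{B_{:,S}^\top u:u\in\mathbb R^I\},\qquad k=\dim W+1 .
$$

Thus $Gx$ lists the payoffs of $x\in\Delta_I$ on the columns in $S$, and $Gx-V\mathbf e\in W$. Call a set of columns $J$ *tight* if $v(I,J)=V$. The first lemma shows that the tight sets determine $S$ and $k$.

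**Lemma 1.**

(a) A set is tight if and only if it contains the support of a point of $Y$.

(b) $S$ is the union of the minimal tight sets. Moreover, $k=|S|-\ell+1$, where $\ell$ is the largest number of members in a strictly increasing chain of nonempty unions of minimal tight sets.

(c) $W=\{Gu:\mathbf e^\top u=0\}$ and $k\le\min\{|I|,|S|\}$. Every $p\in W$ satisfies $\|p\|_\infty\le\operatorname{osc}(p)$.

The second lemma says that the payoffs on $S$ can be moved in any direction of $W$ while all other columns stay slack.

**Lemma 2.** For every $p\in W$ with $\|p\|_\infty\le\gamma$, there is $x\in\Delta_I$ with

$$
Gx=V\mathbf e+p,\qquad (A^\top x)_j\le V-\gamma\quad(j\notin S).
$$

The proofs are in Appendix A. Lemma 2 holds because a dual certificate of infeasibility with minimal support would contradict the definition of $\delta$.

### 3.2. Instance-Dependent Sample Complexity Guarantee

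It remains to approximate the subspace $W+\mathbb R\mathbf e$. For a matrix $C$ and a set $R\subseteq I$, put

$$
\rho(C,R)=\inf\{\operatorname{osc}(C_{R,S}^\top u):\ \mathbf e^\top u=0,\ \|u\|_1=1\},
$$

with $\rho=\infty$ when $|R|=1$.

> **Algorithm 1: Identification**
>
> 1. For $0\le h\le H=\lceil\log_2(3m)\rceil$, put $r_h=2^{-h}r$. Let $\widehat A_h$ average $\lceil2r_h^{-2}\log(32m^2/\varepsilon)\rceil$ observations of each entry, drawn only when needed. Write $\widehat A=\widehat A_0$, and let $\widehat v,\widehat V$ be its game values.
> 2. Compute $I$ as above, and $S,k$ by Lemma 1(b). Answer each question "is $v(I',J)=V$?" by the test $|\widehat v(I',J)-\widehat V|\le2r$.
> 3. Find the first $h$ for which some $R\subseteq I$ with $|R|=k$ satisfies $\rho(\widehat A_h,R)\ge258\sqrt{|S|}\,r_h$.
> 4. Let $P$ be the orthogonal projection of $\mathbb R^S$ onto the span of $\mathbf e$ and the differences of the rows of $(\widehat A_h)_{R,S}$. Output $\widehat A,I,S,k,P$.

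Regard all the matrices $\widehat A_h$ as drawn in advance. Let $\mathcal E$ be the event that, for every $h$, every entry of $\widehat A_h$ has error at most $r_h$. Since $H+1\le4m$, a union bound gives $\Pr(\mathcal E)\ge1-\varepsilon/4$.

**Lemma 3.** On $\mathcal E$, Algorithm 1 finds the true $I,S,k$ and finishes within $O\big(m(\gamma^{-2}+\sigma_0^{-2})\log(2m/\varepsilon)\big)$ samples. The projection $P$ has rank $k$, fixes $\mathbf e$, maps $W+\mathbb R\mathbf e$ onto $\operatorname{range}P$, and satisfies

$$
\operatorname{osc}(Pp-p)\le\operatorname{osc}(p)/128\qquad(p\in W+\mathbb R\mathbf e).\tag{3}
$$

When $Y$ is a single point, $S$ is the only minimal tight set and is found by deleting columns one at a time. Then $k=|S|$, so one can skip lines 3 and 4 and take $P$ to be the identity. In this case no enumeration is needed and $\sigma_0$ drops out.

## 4. Random-Reset Based Algorithm

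For $c\in\operatorname{range}P$ with $\operatorname{osc}(c)\le\gamma/2$, let $X(c)$ be the lexicographically first solution of the LP

$$
\min_{x\in\Delta_I}\ \operatorname{osc}(\widehat A_{I,S}^\top x-c)\qquad\text{s.t.}\quad(\widehat A^\top x)_j\le\widehat V-2r\quad(j\notin S).\tag{4}
$$

This strategy has payoffs on $S$ close to $c$, up to a constant.

The state $q_t$ below is a payoff correction that is still owed. Each round attempts as much of it as (4) allows and measures the error of the attempt. That error is then dropped or doubled with equal probability. This preserves its mean and lets the chain return exactly to zero.

> **Algorithm 2: Random reset**
>
> 1. Run Algorithm 1. Put $q_0=0$, $n=\lceil2^{14}k/\gamma^2\rceil$ and $T=\lceil4\log(4/\varepsilon)\rceil$.
> 2. For $t=0,\dots,T$:
>    - Put $c_t=q_t/\max\{1,2\operatorname{osc}(q_t)/\gamma\}$ and $x_t=X(c_t)$.
>    - For each $j\in S$, let $g_{t,j}$ average $n$ fresh queries $(i,j)$. Draw $i\sim x_t$ independently for every query.
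>    - Draw an independent $\zeta_t$ uniformly from $\{0,2\}$, and put $q_{t+1}=q_t-c_t+\zeta_t(c_t-Pg_t)$.
> 3. Output $\bar x=x_T$.
>
> If an instruction of either algorithm cannot be carried out, output the uniform strategy.

### 4.1. Analysis for the Reset Procedure

In this subsection, fix matrices $\widehat A_h$ for which $\mathcal E$ holds. Expectations refer to the remaining randomness.

**Lemma 4.** For every $c\in\operatorname{range}P$ with $\operatorname{osc}(c)\le\gamma/2$, the LP (4) is feasible, and $x=X(c)$ satisfies

$$
(A^\top x)_j\le V\quad(j\notin S),\qquad \operatorname{osc}(PGx-c)\le\gamma/32 .
$$

Hence $(q_t)$ is a time-homogeneous Markov chain on $\operatorname{range}P$, and each $q_t$ is bounded. Given the past, $g_t$ has mean $Gx_t$ and $\zeta_t$ has mean one. Therefore

$$
PG\,\mathbb Ex_t=\mathbb Eq_t-\mathbb Eq_{t+1}.\tag{5}
$$

**Lemma 5.** $\operatorname{osc}(\mathbb Eq_T-\mathbb Eq_{T+1})\le\gamma(3/4)^{T+1}$.

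Both proofs are in Appendix B. For Lemma 5, run two copies of the chain, one a step ahead of the other. While either state is large, it drifts down. When both are small, they merge with probability $1/2$.

### 4.2. $\delta$-dependent Sample Complexity

By (5) and Lemma 5, $\mathbb Ex_T$ nearly equalizes the columns in $S$. Lemma 2 supplies a strategy with error in the opposite direction, and mixing in a little of it gives an exact optimum. This yields the main theorem.

**Theorem 1.** For every $A$, every $0<\varepsilon\le1$ and every $0<\gamma\le\min\{\delta,1\}$, Algorithm 2 outputs a mixed strategy $\bar x$ with

$$
\operatorname{dist}(\mathbb E\bar x,\mathcal X^*)\le\varepsilon .
$$

With probability at least $1-\varepsilon/4$, the number of samples is

$$
O\left(\Big(\frac m{\gamma^2}+\frac m{\sigma_0^2}\Big)\log\frac{2m}\varepsilon\right).
$$

The expectation here is over all the randomness, and the algorithm does not know $\sigma_0$.

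### 4.3. $\delta$-Independent Sample Complexity

As Jiang and Zhang remark, solving the empirical game already gives a worst-case bound.

**Proposition 1.** Let $\widehat x$ be an optimal strategy of the empirical game formed from $n$ observations per entry. Then $\mathbb E\widehat x$ has sub-optimality gap at most $\sqrt{8\log(2m)/n}$.

## 5. Combining the Guarantees

The next statement puts these results in the form used by Jiang and Zhang. Its proof is in Appendix C.

**Corollary 1.**

(a) Given any $N_1\ge2m\delta^{-2}\log(16m/\varepsilon)$, one can compute $\bar x$ with $\min_{x^*\in\mathcal X^*}\|\mathbb E\bar x-x^*\|_2\le\varepsilon$. With probability at least $1-\varepsilon/4$, this takes $O\big(N_1+m\sigma_0^{-2}\log(2m/\varepsilon)\big)$ samples.

(b) For a suitable choice of procedure and input, $\mathbb E\bar x$ has sub-optimality gap at most $\varepsilon$. With probability at least $1-\varepsilon/4$, the number of samples is

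$$
O\left(\min\Big\{\frac m{\sigma_0^2\varepsilon^2},\ \Big(\frac m{\delta^2}+\frac m{\sigma_0^2}\Big)\log\frac{2m}\varepsilon\Big\}\right).
$$

Part (a) gives (1), whatever the values of $d^*$ and $\sigma$. Part (b) gives the bounds in their Theorem 6 and Corollary 1. As in that corollary, the best choice depends on the instance.

### 5.1. Results for the Dual Player

Apply the same procedures to $-A^\top$, with $\delta$ and $\sigma_0$ defined for that matrix. The two outputs form a pair whose expectation is within $\varepsilon$ of an NE in each component.

## 6. Conclusion

The instance-dependent guarantee follows from a feasibility lemma, an approximate projection and a coupling. The same argument shows that the cost of reducing the bias is only logarithmic in $1/\varepsilon$. This paper leaves open whether the same bound can be reached in polynomial time for all degenerate games.

## References

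- Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A. (2021). Stochastic bias-reduced gradient methods. arXiv:2106.09481.
- Awerbuch, B., Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74, 97–114.
- Blanchet, J., Glynn, P., Pei, Y. (2019). Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.
- Dughmi, S., Hartline, J., Kleinberg, R., Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. arXiv:1703.04143.
- Forsythe, G., Leibler, R. (1950). Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.* 4, 127–129.
- Hairer, M., Mattingly, J. (2008). Yet another look at Harris' ergodic theorem for Markov chains. arXiv:0810.2777.
- Jiang, J., Ye, Y. (2024). Achieving instance-dependent sample complexity for constrained Markov decision process. arXiv:2402.16324.
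- Jiang, J., Zhang, M. (2026). An LP-based approach for bilinear saddle point problem with instance-dependent guarantee and noisy feedback. arXiv:2602.12513.
- Maiti, A., Jamieson, K., Ratliff, L. (2023a). Instance-dependent sample complexity bounds for zero-sum matrix games. arXiv:2303.10565.
- Maiti, A., Jamieson, K., Ratliff, L. (2023b). On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, 148–188.
- Peña, J., Vera, J., Zuluaga, L. (2019). New characterizations of Hoffman constants for systems of linear constraints. arXiv:1905.02894.
- Zhang, Y. (2026). Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812.

## Appendix A. Missing Proofs in Section 3

### A.1. Proof of Lemma 1

Take $x^*\in\Delta_I$ with $B^\top x^*\le0$. Deleting rows can only raise the value, so a row that survived the scan cannot be deleted from the final set either. Hence $x^*$ is positive on all of $I$.

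(a) A set $J$ is tight exactly when some $y\in\Delta_J$ has $By\ge0$. Since $x^{*\top}By\le0$ and $x^*$ is positive, any such $y$ has $By=0$. In particular, $Y$ is nonempty.

(b) Each face of the polytope $Y$ is obtained by setting some coordinates to zero. Assigning to a nonempty face the union of the supports of its points is therefore an order isomorphism onto its image. By (a), vertices correspond to minimal tight sets, and so nonempty faces correspond to their nonempty unions. This gives the formula for $S$ and shows that $\ell=\dim Y+1$.

By averaging, some $y^\circ\in Y$ is positive on all of $S$. A small perturbation of $y^\circ$ within $\ker B_{:,S}$ is a multiple of a point of $Y$. Thus $Y$ spans this kernel, which has dimension $\ell$. Hence $\dim W=|S|-\ell$.

(c) From $B^\top x^*\le0$ and $By^\circ=0$ it follows that $B_{:,S}^\top x^*=0$. Replacing $u$ by $u-(\mathbf e^\top u)x^*$ then gives the stated description of $W$. It implies $k\le|I|$, and (b) gives $k\le|S|$. Finally, every $p\in W$ is orthogonal to $y^\circ_S$, so $\min_jp_j\le0\le\max_jp_j$. ∎

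### A.2. Proof of Lemma 2

Extend $p$ by $p_j=-\gamma$ for $j\notin S$. Then $p\ge-\gamma\mathbf e$, and $p^\top y=0$ for every $y\in Y$.

Suppose that no $x\in\Delta_I$ satisfies $B^\top x\le p$. By the minimax theorem, some $z\ge0$ satisfies

$$
\min_i(Bz)_i>p^\top z .
$$

Choose such a $z$ with minimal support $J$. The strict inequality forces $z\ne0$.

If $J$ were tight, it would contain the support of some $y\in Y$. Subtracting from $z$ the largest multiple of $y$ that keeps it nonnegative would shrink the support and change neither side of the inequality. So $J$ is not tight, and Definition 1 gives $v(I,J)\le V-\gamma$. But then

$$
\min_i(Bz)_i\le-\gamma\|z\|_1\le p^\top z,
$$

a contradiction.

Hence $B^\top x\le p$ for some $x\in\Delta_I$. The nonnegative vector $p-B^\top x$ is orthogonal to $y^\circ$, so it vanishes on $S$. ∎

### A.3. Proof of Lemma 3

**The tests are correct.** On $\mathcal E$, every empirical game value is within $r$ of the true one. Each true value examined in line 2 either equals $V$ or differs from it by at least $\gamma>4r$. So $I,S,k$ are correct. Also, for $|R|\ge2$,

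$$
|\rho(\widehat A_h,R)-\rho(A,R)|\le2r_h.\tag{6}
$$

If $k=1$, then $W=\{0\}$, line 3 stops at $h=0$, and the lemma is immediate. Assume $k\ge2$.

**Any accepted set gives a good projection.** If $R$ is accepted at stage $h$, then (6) gives $\rho(A,R)\ge256\sqrt{|S|}\,r_h$. Thus $u\mapsto A_{R,S}^\top u$ is injective on $\{u:\mathbf e^\top u=0\}$. By Lemma 1(c) and a dimension count, it maps this space onto $W$.

Write $p\in W$ as $A_{R,S}^\top u$ with $\mathbf e^\top u=0$. The vector $(\widehat A_h)_{R,S}^\top u$ lies in $\operatorname{range}P$, so

$$
\|p-Pp\|_2\le\sqrt{|S|}\,r_h\|u\|_1\le\operatorname{osc}(p)/256 .
$$

Together with $P\mathbf e=\mathbf e$, this proves (3) and shows that $P$ is injective on $W+\mathbb R\mathbf e$. This space has dimension $k$, since $\mathbf e\notin W$ by Lemma 1(c). As $\operatorname{rank}P\le k$, the rank is exactly $k$ and the map is onto $\operatorname{range}P$.

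**Some set is accepted in time.** The rows of $A_{I,S}$ have an affine hull of dimension $k-1$. Choose $k$ of them, indexed by $R$, that span a simplex of maximum volume. Each barycentric coordinate of a row is, up to sign, a ratio of volumes, so it lies in $[-1,1]$. The same then holds for $Gx$ whenever $x\in\Delta_I$.

Let $0\ne u\in\mathbb R^R$ with $\mathbf e^\top u=0$. Scale $u$ so that $p=A_{R,S}^\top u$ has $\|p\|_\infty=\gamma$. Lemma 2, applied to $p$ and to $0$, gives $p=Gx-Gx'$ with $x,x'\in\Delta_I$. Thus $u$ is a difference of two vectors of barycentric coordinates, and $\|u\|_1\le2k$. Since $\operatorname{osc}(p)\ge\gamma$,

$$
\rho(A,R)\ge\gamma/(2k).\tag{7}
$$

Next, $M(R,S)$ has full column rank, because the chosen rows are affinely independent and $\mathbf e\notin W$. Apply it to $(u,\mu)$, where $\mu=(\max_jp_j+\min_jp_j)/2$. This gives

$$
2k|S|\sigma_0\,\frac{\|u\|_1}{\sqrt k}\le\sigma_{R,S}\|u\|_2\le\|p-\mu\mathbf e\|_2\le\frac{\sqrt{|S|}}2\operatorname{osc}(p),
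$$

and hence

$$
\rho(A,R)\ge4\sigma_0\sqrt{|S|}.\tag{8}
$$

By (6), $R$ passes the test whenever $\rho(A,R)\ge260\sqrt{|S|}\,r_h$. By (7) and $k\sqrt{|S|}\le m$, this holds at $h=H$. By (8), it holds whenever $r_h\le\sigma_0/65$.

So line 3 stops, and its last stage has $h=0$ or $r_h>\sigma_0/130$. The costs of the stages grow geometrically, which gives the sample bound. ∎

## Appendix B. Missing Proofs in Section 4

### B.1. Proof of Lemma 4

By Lemma 3, there is $p\in W$ with $c-Pp\in\mathbb R\mathbf e$. Lemma 1(c) and (3) give

$$
\|p\|_\infty\le\operatorname{osc}(p)\le\tfrac{128}{127}\operatorname{osc}(c)\le\gamma,\qquad \operatorname{osc}(p-c)\le\gamma/128=2r .
$$

Consider the strategy that Lemma 2 provides for $p$. Its empirical payoffs outside $S$ are at most $V-\gamma+r\le\widehat V-2r$, so it is feasible for (4). Its objective value is at most $2r+\operatorname{osc}(p-c)\le4r$.

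It follows that $x=X(c)$ satisfies $\operatorname{osc}(Gx-c)\le6r$, and so $\operatorname{osc}(Gx)\le\gamma$. Applying (3) to $Gx$ gives $\operatorname{osc}(PGx-c)\le8r=\gamma/32$. For $j\notin S$, feasibility gives $(A^\top x)_j\le\widehat V-r\le V$. ∎

### B.2. Proof of Lemma 5

**Step 1: The error of one round.** Condition on the past, and put

$$
Z=\operatorname{osc}(c_t-Pg_t),\qquad \xi=\|P(g_t-Gx_t)\|_2 .
$$

By Lemma 4, $Z\le\gamma/32+2\xi$.

The coordinates of $g_t$ are independent with variance at most $1/n$, and $\operatorname{tr}P=k$. Thus $\mathbb E\xi\le\sqrt{k/n}\le\gamma/128$. Changing one observation in column $j$ changes $\xi$ by at most $2\sqrt{P_{jj}}/n$. The squares of these bounds, summed over all observations, equal $4k/n$. Inequality (2) with $\lambda=16/\gamma$ therefore gives

$$
\mathbb Ee^{8Z/\gamma}\le\exp\Big(\frac14+\frac18+\frac1{128}\Big)<\frac32.\tag{9}
$$

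The update rule also gives

$$
\operatorname{osc}(q_{t+1})\le\big(\operatorname{osc}(q_t)-\gamma/2\big)_++2Z.\tag{10}
$$

**Step 2: Coupling.** Let $(q'_t)$ be a second copy of the chain, started from the law of $q_1$. Then $q'_T$ has the law of $q_{T+1}$. Use the same coins $\zeta_t$ in both copies, and let the copies move together once they meet. Define

$$
D_t=\operatorname{osc}(q_t)+\operatorname{osc}(q'_t),\qquad \Phi_t=\mathbf 1\{q_t\ne q'_t\}\,e^{2D_t/\gamma}.
$$

Condition on a past with $q_t\ne q'_t$, and let $Z,Z'$ be the errors of the two copies in round $t$. By (9) and the Cauchy–Schwarz inequality, $\mathbb Ee^{4(Z+Z')/\gamma}\le3/2$. There are two cases.

- If either state has oscillation above $\gamma/2$, then (10) gives $D_{t+1}\le D_t-\gamma/2+2(Z+Z')$. Hence $\mathbb E\Phi_{t+1}\le\frac3{2e}\Phi_t\le\frac34\Phi_t$.
- Otherwise $c_t=q_t$ and $c'_t=q'_t$. If $\zeta_t=0$, both copies move to $0$. If $\zeta_t=2$, then $D_{t+1}\le2(Z+Z')$. The coin is independent of $Z$ and $Z'$, so $\mathbb E\Phi_{t+1}\le\frac12\cdot\frac32\le\frac34\Phi_t$.

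Applying (9) and (10) to the first step from $0$ gives $\mathbb E\Phi_0\le3/2$. Therefore $\mathbb E\Phi_T\le\frac32(3/4)^T$, and

$$
\operatorname{osc}(\mathbb Eq_T-\mathbb Eq_{T+1})\le\mathbb E\operatorname{osc}(q_T-q'_T)\le\frac\gamma2\,\mathbb E\Phi_T\le\gamma(3/4)^{T+1}.\qquad∎
$$

### B.3. Proof of Theorem 1

Fix matrices $\widehat A_h$ for which $\mathcal E$ holds, and let $x\in\Delta_I$ be the conditional expectation of $x_T$. Put

$$
p=Gx-V\mathbf e\in W,\qquad \alpha=(3/4)^T\le\varepsilon/4 .
$$

Lemma 1(c), (3), (5) and Lemma 5 give

$$
\|p\|_\infty\le\operatorname{osc}(p)\le\tfrac{128}{127}\operatorname{osc}(PGx)\le\gamma\alpha .
$$

Let $x'$ be the strategy that Lemma 2 provides for $-p/\alpha$, and put

$$
x^*=\frac{x+\alpha x'}{1+\alpha}.
$$

Then $Gx^*=V\mathbf e$. Outside $S$, the payoffs of $x$ are at most $V$ by Lemma 4, and those of $x'$ are at most $V$ by Lemma 2. Hence $x^*\in\mathcal X^*$, and $\|x-x^*\|_1\le2\alpha\le\varepsilon/2$.

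When $\mathcal E$ fails, the conditional expectation of the output is still a mixed strategy, so its distance to $\mathcal X^*$ is at most $2$. Distance to a convex set is a convex function, so

$$
\operatorname{dist}(\mathbb E\bar x,\mathcal X^*)\le\varepsilon/2+2\Pr(\mathcal E^c)\le\varepsilon .
$$

The chain uses $(T+1)|S|n=O\big(m\gamma^{-2}\log(4/\varepsilon)\big)$ samples, because $k|S|\le m$. On $\mathcal E$, Lemma 3 bounds the remaining samples. ∎

### B.4. Proof of Proposition 1

Let $\eta$ be the largest absolute error in an entry of the empirical matrix. The gap of $\widehat x$ is at most $2\eta$.

By (2), $\mathbb Ee^{\lambda\eta}\le2m\,e^{\lambda^2/(2n)}$ for $\lambda>0$. Jensen's inequality with $\lambda=\sqrt{2n\log(2m)}$ gives $\mathbb E\eta\le\sqrt{2\log(2m)/n}$. The gap is convex in the strategy, so the gap of $\mathbb E\widehat x$ is at most $2\,\mathbb E\eta$. ∎

## Appendix C. Missing Proofs in Section 5

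### C.1. Proof of Corollary 1

The matrix $M([m_1],\{1\})$ has full row rank and a row of norm $\sqrt{m_1}$. The matrix $M(\{1\},[m_2])$ has full column rank and a column of norm $\sqrt{m_2}$. Definition 2 therefore gives

$$
\sigma_0^{-2}\ge4\max\{m_1,m_2\}\ge\max\{1,\log(2m)\}.\tag{11}
$$

(a) Apply Theorem 1 with

$$
\gamma=\min\Big\{1,\sqrt{2m\log(16m/\varepsilon)/N_1}\Big\}.
$$

The hypothesis on $N_1$ gives $\gamma\le\delta$. Moreover, $m\gamma^{-2}\log(2m/\varepsilon)\le N_1+m\log(2m/\varepsilon)$, and (11) absorbs the last term. The bias bound follows from $\|\cdot\|_2\le\|\cdot\|_1$.

(b) Proposition 1 with $n=\lceil8\log(2m)/\varepsilon^2\rceil$ gives the first bound, by (11). Theorem 1 with $\gamma=\min\{\delta,1\}$ gives the second, since the gap is at most the $\ell_1$ distance to $\mathcal X^*$. ∎
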